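# A short proof of the superlinear convergence of the multiobjective BFGS method with Wolfe line searches

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorems of Prudente and Souza for their multiobjective BFGS method with Wolfe line searches. The main theorem states that, for twice continuously differentiable objectives, the iterates converge Q-superlinearly whenever they converge to a Pareto optimal point at which the Hessians are positive definite and Lipschitz continuous. Our proof rests on one Lyapunov function and, unlike the existing ones, needs no prior linear rate. We also give a direct proof of global R-linear convergence when the initial level set is convex and the Hessians are bounded and uniformly positive definite on it.

**Keywords:** multiobjective optimization, Pareto optimality, BFGS method, Wolfe line search, superlinear convergence, Lyapunov function

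**AMS subject classifications:** 49M15, 65K05, 90C29, 90C30, 90C53

## 1 Introduction

A multiobjective optimization problem asks for a point at which several functions are small at once. Since the functions rarely share a minimizer, one looks for *Pareto optimal* points, where any gain in one objective is paid for in another. Descent methods for this task include steepest descent [6], Newton's method [5], conjugate gradient methods [9], and quasi-Newton methods [10, 12, 13].

For a single objective, the convergence theory of the BFGS method goes back to Broyden, Dennis, and Moré [2], Dennis and Moré [4], and Powell [11]. Byrd and Nocedal [3] simplified it by means of a potential built from the trace and the determinant. Explicit global rates based on this potential were obtained in [7, 14].

Prudente and Souza [12] extended the theory to a multiobjective method that keeps one Hessian approximation per objective and uses the vector Wolfe conditions of [9]. Their main result is Q-superlinear convergence [12, Theorem 5.6]. Its proof, like the one for the modified method in [13], follows the scheme of [3]:

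1. The potential is used to bound certain angles on a fraction of the iterations.
2. These bounds give a linear rate, and hence $\sum_k\|x^k-x^*\|<\infty$.
3. With this summability, a second use of the potential gives the Dennis–Moré condition.
4. That condition gives unit steps and the superlinear rate.

We show that the first two stages are unnecessary for the superlinear theorem. Let $r_k=\|x^k-x^*\|$, and let $e_k\ge0$ measure the error of the Hessian approximations along the $k$th direction. The potential $\Psi_k\geq 0$ satisfies
$$\Psi_{k+1}\le\Psi_k-e_k+C(r_k^2+r_{k+1}^2).$$
We carry out stage 4 along an arbitrary subsequence: wherever $e_k\to0$, we have $r_{k+1}/r_k\to0$. So, late in the run, either $e_k$ is large enough to absorb the last term, or $r_k$ contracts enough to do so. Consequently $\Psi_k+2Cr_k^2$ eventually decreases by at least $e_k/2$ per iteration, which forces $e_k\to0$. No angle estimate, Zoutendijk condition, or steepest descent direction appears. We also reprove the global theorems [12, Theorems 4.3 and 4.5], in a section on which the superlinear theorem does not depend.

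Several ingredients are known. The potential comes from [3], and we use its update identity in the form given by Rodomanov [14, Lemma 2.1]. The Taylor argument for unit steps adapts those in [4, 5, 12]. The global proof combines the counting argument of [3] with the merit function of Tanabe, Fukuda, and Yamashita [15, 16]. Matrix errors and iterate errors were controlled jointly in [2], for initial data close to the solution and its Hessian. Kumada, Marumo, and Takeda [8] add the two errors into one potential for a different scalar BFGS variant, where the decrease relies on a linear rate enforced by a gradient safeguard. Our contribution is the absorption argument above, which needs neither accurate initial data nor a known rate. We have not found it in the literature.

Section 2 collects elementary facts, and section 3 states the algorithm and the basic inequality. Sections 4 and 5 treat global and superlinear convergence, respectively. Section 6 contains closing comments.

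## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. We write $A\succ0$ if $A$ is symmetric positive definite, and then $\|z\|_A^2:=z^TAz$. Inequalities between vectors are componentwise. The unit simplex of $\mathbb R^m$ is $\Delta_m$.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, and consider the problem
$$\min_{x\in\mathbb R^n}F(x).\tag{1}$$
A point $x^*$ is *Pareto optimal* if $F(x)\le F(x^*)$ implies $F(x)=F(x^*)$. Put
$$\mathcal D(x,d):=\max_j\nabla F_j(x)^Td,\qquad F_\lambda:=\sum_j\lambda_jF_j\quad(\lambda\in\Delta_m).$$
A point $x^*$ is *Pareto critical* if $\mathcal D(x^*,d)\ge0$ for all $d$. Pareto optimal points are critical, because $\mathcal D(x,d)<0$ means that all objectives decrease along $d$.

Suppose that $F$ is twice continuously differentiable and that, for a convex set $\Omega$ and constants $0<a\le b$,
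$$aI\preceq\nabla^2F_j(x)\preceq bI,\qquad\forall x\in\Omega,\quad\forall j.\tag{2}$$
Then Taylor's formula gives, for $x,z\in\Omega$, $\lambda\in\Delta_m$, and $d\in\mathbb R^n$,
$$F_\lambda(z)\ge F_\lambda(x)+\nabla F_\lambda(x)^T(z-x)+\frac a2\|z-x\|^2,\tag{3}$$
$$\mathcal D(z,d)-\mathcal D(x,d)\le b\|z-x\|\|d\|.\tag{4}$$

Given $x$ and $B_1,\dots,B_m\succ0$, the search direction is the unique solution of the strongly convex problem
$$\min_{d\in\mathbb R^n}\ \max_j\ \nabla F_j(x)^Td+\tfrac12d^TB_jd.\tag{5}$$
The next lemma contains all that we need about it.

**Lemma 2.1.** *Let $d$ solve (5), with optimal value $\theta$. There is $\lambda\in\Delta_m$ such that*
$$\nabla F_\lambda(x)+\sum_j\lambda_jB_jd=0.\tag{6}$$
*Moreover,*
$$\nabla F_j(x)^Td+\tfrac12d^TB_jd\le\theta\le\tfrac12\mathcal D(x,d),\qquad\forall j,\tag{7}$$
$$-\mathcal D(x,d)\ge\min_jd^TB_jd.\tag{8}$$
*In particular, $\theta=0$ if and only if $d=0$, and $\mathcal D(x,d)<0$ otherwise.*

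**Proof.** At a minimizer of a maximum of finitely many smooth functions, some convex combination of the gradients of the active functions vanishes. This gives (6), with $\lambda$ supported on the active indices. Averaging the active functions and using (6), we get $\theta=\frac12\nabla F_\lambda(x)^Td\le\frac12\mathcal D(x,d)$, which proves (7). For (8), apply (7) to an index $j$ with $\nabla F_j(x)^Td=\mathcal D(x,d)$. The last statement follows from (7) and (8). $\square$

For $B\succ0$ and $s^Ty>0$, the classical BFGS update is
$$B_+:=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{9}$$
By the Cauchy–Schwarz inequality, $B-Bss^TB/s^TBs$ is positive semidefinite with kernel spanned by $s$. Hence
$$B-\frac{Bss^TB}{s^TBs}+ww^T\succ0\qquad\text{whenever }w^Ts\ne0,\tag{10}$$
and in particular $B_+\succ0$.

Let $h(t):=t-1-\ln t$ for $t>0$. This function is nonnegative, vanishes only at $1$, and has compact sublevel sets. For $G,B\succ0$ and $s^Tv>0$, define
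$$\psi_G(B):=\operatorname{tr}(G^{-1}B)-\ln\det(G^{-1}B)-n,$$
$$\phi_G(s,v):=\frac{\|v\|_{G^{-1}}^2}{s^Tv}-1-\ln\frac{s^Tv}{s^TGs}.$$
We have $\psi_G(B)\ge0$, since it is the sum of $h$ over the eigenvalues of $G^{-1}B$. Also, $\phi_G(ts,tv)=\phi_G(s,v)$ for $t>0$. The following identity is from [3, 14], and we include its proof.

**Lemma 2.2.** *The update (9) satisfies $\psi_G(B_+)=\psi_G(B)-\phi_G(s,Bs)+\phi_G(s,y)$.*

**Proof.** From (9),
$$\operatorname{tr}(G^{-1}B_+)-\operatorname{tr}(G^{-1}B)=\frac{\|y\|^2_{G^{-1}}}{s^Ty}-\frac{\|Bs\|^2_{G^{-1}}}{s^TBs}.$$
Also $B_+=B(I+XY^T)$, where $X:=[-s/s^TBs,\ B^{-1}y/s^Ty]$ and $Y:=[Bs,\ y]$ are $n\times2$ matrices. Thus
$$\frac{\det B_+}{\det B}=\det(I_2+Y^TX)=\det\begin{pmatrix}0&1\\-s^Ty/s^TBs&*\end{pmatrix}=\frac{s^Ty}{s^TBs}.$$
Subtract the logarithm of this identity from the trace identity. $\square$

The next lemma shows that $\phi_G(s,v)$ measures the distance from $v$ to $Gs$, relative to $\|s\|$.

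**Lemma 2.3.** *Fix $G\succ0$. For pairs $(s,v)$ with $s^Tv>0$:*

*(i) $0\le\phi_G(s,v)\le\|v-Gs\|_{G^{-1}}^2/s^Tv$;*

*(ii) for every $M>0$ there is $\mu\in\,]0,1]$ such that $\phi_G(s,v)\le M$ implies $s^Tv\ge\mu\|s\|^2$ and $\mu\|v\|\le\|s\|$;*

*(iii) if $\phi_G(s,v)\to0$ along a sequence of pairs, then $\|v-Gs\|/\|s\|\to0$.*

**Proof.** Let $q:=s^Tv/s^TGs$. Expanding the squares shows that
$$\phi_G(s,v)=\frac{\|v-qGs\|^2_{G^{-1}}}{s^Tv}+h(q)=\frac{\|v-Gs\|^2_{G^{-1}}}{s^Tv}-h(1/q).$$
This proves (i). For the rest, scale the pair so that $\|s\|=1$ and use the first expression. If $\phi_G\le M$, then $q$, and with it $s^Tv$, lies in a fixed compact subset of $]0,\infty[$. Hence $v-qGs$ and $v$ are bounded, proving (ii). If $\phi_G\to0$, then $q\to1$ and $v-qGs\to0$, proving (iii). $\square$

## 3 Algorithm

The method below is Algorithm 1 of [12], with the update written over a common denominator. Our $\tau$ is $1/\rho_j^k$ in the notation of that paper.

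---

**Algorithm 1. Multiobjective BFGS method with Wolfe line searches**

Choose $0<c_1<1/2$, $c_1<c_2<1$, $x^0\in\mathbb R^n$, and $B_1^0,\dots,B_m^0\succ0$. For $k=0,1,\dots$:

**Step 1.** Solve (5) with $x=x^k$ and $B_j=B_j^k$. Call the solution $d^k$ and the optimal value $\theta_k$, and put $D_k:=\mathcal D(x^k,d^k)$.

**Step 2.** Stop if $\theta_k=0$.

**Step 3.** Find $\alpha_k>0$ such that
$$F_j(x^k+\alpha_kd^k)\le F_j(x^k)+c_1\alpha_kD_k,\qquad\forall j,\tag{11}$$
$$\mathcal D(x^k+\alpha_kd^k,d^k)\ge c_2D_k,\tag{12}$$
taking $\alpha_k=1$ whenever this value satisfies both conditions. Set $s_k:=\alpha_kd^k$ and $x^{k+1}:=x^k+s_k$.

**Step 4.** For each $j$, write $B:=B_j^k$, $s:=s_k$, $y:=\nabla F_j(x^{k+1})-\nabla F_j(x^k)$, and $p:=s^TBs$. Let
$$\tau:=\begin{cases}s^Ty,&\text{if }s^Ty>0,\\ \mathcal D(x^{k+1},s)-\nabla F_j(x^k)^Ts,&\text{otherwise,}\end{cases}$$
and $\delta:=\tau-s^Ty$. Set
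$$B_j^{k+1}:=B+\frac{p\,yy^T-\tau Bss^TB+\delta\,(ys^TB+Bsy^T)}{\delta^2+\tau p}.\tag{13}$$

---

When $s^Ty>0$, we have $\delta=0$, and (13) is the update (9). We denote by $\lambda^k$ a multiplier given by Lemma 2.1 at iteration $k$, and we put $\mathcal L:=\{x\mid F(x)\le F(x^0)\}$. We first check that the method can be run, as in [12, Theorem 3.1].

**Theorem 3.1.** *All matrices $B_j^k$ generated by Algorithm 1 are positive definite. If $F$ is bounded below on $\mathcal L$, then Step 3 can always be carried out.*

**Proof.** Suppose that $B_j^k\succ0$ for all $j$ and that $\theta_k\neq0$, so that $D_k<0$.

If $F$ is bounded below on $\mathcal L$, the set of $\alpha\ge0$ satisfying (11) is compact and contains all small $\alpha$. Its largest element satisfies (12). Otherwise every objective would have slope less than $c_2D_k<c_1D_k$ there, and (11) would hold for larger $\alpha$.

In Step 4 we have $\tau>0$, since in the second case (12) gives $\tau\ge\alpha_k(c_2-1)D_k>0$. Completing the square in (13) yields
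$$B_j^{k+1}=B-\frac{Bss^TB}{p}+\frac{ww^T}{p(\delta^2+\tau p)},\qquad w:=py+\delta Bs.$$
As $w^Ts=p\tau>0$, (10) shows that $B_j^{k+1}\succ0$. $\square$

Given reference matrices $G_1,\dots,G_m\succ0$, define the nonnegative numbers
$$\Psi_k:=\sum_j\psi_{G_j}(B_j^k),\qquad e_k:=\sum_j\phi_{G_j}(d^k,B_j^kd^k).\tag{14}$$
Both convergence proofs start from the following inequality.

**Proposition 3.2.** *Let $F$ be twice continuously differentiable and let $a>0$. Suppose that, for all $j$ and all $x$ in the segment $[x^k,x^{k+1}]$, we have $G_j\succeq aI$, $\nabla^2F_j(x)\succeq aI$, and $\|\nabla^2F_j(x)-G_j\|\le\sigma$. Then*
$$\Psi_{k+1}\le\Psi_k-e_k+m\sigma^2/a^2.$$

**Proof.** Fix $j$. Since $y=\int_0^1\nabla^2F_j(x^k+ts)s\,dt$, we have $s^Ty\ge a\|s\|^2>0$ and $\|y-G_js\|\le\sigma\|s\|$. Hence (13) reduces to (9), and Lemma 2.3(i) gives $\phi_{G_j}(s,y)\le\sigma^2/a^2$. Apply Lemma 2.2, recall that $s=\alpha_kd^k$, and sum over $j$. $\square$

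## 4 Global Convergence

The hypotheses of this section are those of [12, Assumption 4.1]. Nothing proved here is needed for the main theorem.

**Assumption 4.1.** *(i) $F$ is twice continuously differentiable. (ii) $\mathcal L$ is convex, and (2) holds with $\Omega=\mathcal L$.*

By (3), $F$ is bounded below on $\mathcal L$, so Algorithm 1 is well defined. We measure progress by the merit function of [15, 16], restricted to the level set:
$$u(x):=\sup_{z\in\mathcal L}\ \min_j\,[F_j(x)-F_j(z)].$$

**Lemma 4.1.** *Suppose that Assumption 4.1 holds. If $x\in\mathcal L$, $F(z)\le F(x)$, and $\lambda\in\Delta_m$, then*
$$\frac a8\|z-x\|^2\le u(x)\le\frac1{2a}\|\nabla F_\lambda(x)\|^2.$$

**Proof.** The midpoint $w$ of $x$ and $z$ lies in $\mathcal L$, and strong convexity gives $F_j(w)\le F_j(x)-\frac a8\|z-x\|^2$ for all $j$. This proves the first inequality. For any $w\in\mathcal L$, (3) gives
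$$\min_j[F_j(x)-F_j(w)]\le F_\lambda(x)-F_\lambda(w)\le\|\nabla F_\lambda(x)\|\|w-x\|-\frac a2\|w-x\|^2.$$
Maximizing over $\|w-x\|$ proves the second. $\square$

Convergence, optimality of the limit, and the linear rate now follow from a single estimate.

**Theorem 4.2.** *Suppose that Assumption 4.1 holds. Then Algorithm 1 either stops at a Pareto optimal point or generates a sequence that converges R-linearly to one.*

**Proof.** If the algorithm stops at $x^k$, then $\nabla F_{\lambda^k}(x^k)=0$ by (6), and Lemma 4.1 shows that $x^k$ is Pareto optimal. Suppose that it does not stop, and put $u_k:=u(x^k)$. By (11),
$$u_{k+1}\le u_k-c_1\alpha_k|D_k|.\tag{15}$$

Apply Proposition 3.2 with $G_j=aI$ and $\sigma=b$, and let $M:=2(\Psi_0+mb^2/a^2)$. Summation gives $\sum_{k<N}e_k\le NM/2$ for all $N\geq1$. Thus $e_k\le M$ for at least half of the indices $k<N$.

For such an index, Lemma 2.3(ii), together with (6) and (8), gives
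$$|D_k|\ge\mu\|d^k\|^2,\qquad\|d^k\|\ge\mu\|\nabla F_{\lambda^k}(x^k)\|,$$
where $\mu\in\,]0,1]$ does not depend on $k$. By (12) and (4), we have $(1-c_2)|D_k|\le b\alpha_k\|d^k\|^2$, so $\alpha_k\ge(1-c_2)\mu/b$. Hence, by Lemma 4.1,
$$c_1\alpha_k|D_k|\ge\kappa u_k,\qquad\kappa:=2c_1(1-c_2)\mu^4a/b\in\,]0,1[.$$
It follows from (15) that $u_N\le(1-\kappa)^{N/2}u_0$. Using Lemma 4.1 again, we obtain
$$F(z)\le F(x^N)\quad\Longrightarrow\quad\|z-x^N\|\le(8u_0/a)^{1/2}(1-\kappa)^{N/4}.\tag{16}$$

Taking $z=x^\ell$ with $\ell\ge N$ shows that $\{x^k\}$ is a Cauchy sequence and converges R-linearly to some $x^*$. If $F(z)\le F(x^*)$, then (16) applies to $z$ for every $N$, so $z=x^*$. Therefore $x^*$ is Pareto optimal. $\square$

## 5 Superlinear Local Convergence

We now drop Assumption 4.1, so the problem may be nonconvex. The hypotheses below are those of [12, Assumption 5.1], except that the limit need only be Pareto critical.

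**Assumption 5.1.** *(i) $F$ is twice continuously differentiable. (ii) Algorithm 1 generates an infinite sequence converging to a Pareto critical point $x^*$, for instance a Pareto optimal one. (iii) Each $G_j:=\nabla^2F_j(x^*)$ is positive definite, and there is $L>0$ such that, for all $x$ near $x^*$,*
$$\|\nabla^2F_j(x)-G_j\|\le L\|x-x^*\|,\qquad\forall j.\tag{17}$$

Choose a ball $\Omega$ centered at $x^*$ on which (2) and (17) hold. After discarding finitely many iterations, we may assume that $\{x^k\}\subset\Omega$. The matrices remain positive definite by Theorem 3.1. We use these $G_j$ in (14) and put $r_k:=\|x^k-x^*\|$. By (11), $F(x^*)\le F(x^{k+1})<F(x^k)$, so $r_k>0$.

The next lemma is a Dennis–Moré argument. What matters is that it applies to any subsequence.

**Lemma 5.1.** *Suppose that Assumption 5.1 holds, and let $K\subseteq\mathbb N$ be an infinite set along which $e_k\to0$. Then $\alpha_k=1$ for all large $k\in K$, and $r_{k+1}/r_k\to0$ along $K$.*

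**Proof.** Throughout the proof, $k\in K$ is large and limits are taken along $K$. By Lemma 2.3(iii),
$$B_j^kd^k=G_jd^k+o(\|d^k\|),\qquad\forall j.\tag{18}$$
Using (8), the criticality of $x^*$, and (4), in this order, we get
$$\frac a2\|d^k\|^2\le|D_k|\le\mathcal D(x^*,d^k)-\mathcal D(x^k,d^k)\le b\,r_k\|d^k\|.$$
Thus $\|d^k\|=O(r_k)$, and every $o(\|d^k\|^2)$ term is $o(|D_k|)$.

The segments $[x^k,x^k+d^k]$ shrink to $x^*$, so the Hessians on them tend to $G_j$. By (18), we may therefore use $B_j^k$ in place of the Hessian in Taylor's formula along $d^k$. With (7) and (6), this gives
$$F_j(x^k+d^k)-F_j(x^k)=\nabla F_j(x^k)^Td^k+\tfrac12(d^k)^TB_j^kd^k+o(\|d^k\|^2)\le\tfrac12D_k+o(|D_k|),$$
$$g^k:=\nabla F_{\lambda^k}(x^k+d^k)=\nabla F_{\lambda^k}(x^k)+\sum_j\lambda_j^kB_j^kd^k+o(\|d^k\|)=o(\|d^k\|).$$
Since $c_1<1/2$, the first line shows that the unit step satisfies (11). The second gives $\mathcal D(x^k+d^k,d^k)\ge(g^k)^Td^k=o(|D_k|)$, so the unit step also satisfies (12). Hence $\alpha_k=1$ and $g^k=\nabla F_{\lambda^k}(x^{k+1})$.

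Finally, since $F(x^*)\le F(x^{k+1})$, inequality (3) yields
$$0\ge F_{\lambda^k}(x^*)-F_{\lambda^k}(x^{k+1})\ge-\|g^k\|\,r_{k+1}+\frac a2r_{k+1}^2.$$
Therefore $r_{k+1}\le\frac2a\|g^k\|=o(\|d^k\|)=o(r_k)$. $\square$

It remains to show that the lemma applies with $K=\mathbb N$.

**Theorem 5.2.** *Suppose that Assumption 5.1 holds. Then $\alpha_k=1$ for all large $k$, and $\{x^k\}$ converges Q-superlinearly to $x^*$.*

**Proof.** Let $C:=mL^2/a^2$. By (17), Proposition 3.2 applies with $\sigma=L\max\{r_k,r_{k+1}\}$, so
$$\Psi_{k+1}\le\Psi_k-e_k+C(r_k^2+r_{k+1}^2).\tag{19}$$
We claim that, for all large $k$,
$$3Cr_{k+1}^2\le\tfrac12e_k+Cr_k^2.\tag{20}$$
If (20) failed on an infinite set $K$, then along $K$ we would have both $e_k<6Cr_{k+1}^2\to0$ and $r_{k+1}^2>r_k^2/3$. This contradicts Lemma 5.1.

Adding (19) and (20), we find that, for all large $k$,
$$\Psi_{k+1}+2Cr_{k+1}^2\le\Psi_k+2Cr_k^2-\tfrac12e_k.$$
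Since $\Psi_k\ge0$ and $e_k\ge0$, it follows that $\sum_ke_k<\infty$. In particular $e_k\to0$, and Lemma 5.1 with $K=\mathbb N$ completes the proof. $\square$

**Remark 5.1.** (i) Theorem 5.2 contains Theorems 5.4 and 5.6 of [12]. The Dennis–Moré condition for each objective [12, Theorem 5.1] is (18) with $K=\mathbb N$.

(ii) Under Assumption 4.1, Theorem 4.2 supplies the convergence required in Assumption 5.1. If the Hessians are also locally Lipschitz continuous, the method therefore either stops at a Pareto optimal point or converges Q-superlinearly to one.

(iii) Lemma 5.1 does not use (17). If the right-hand side of (17) is weakened to $L\|x-x^*\|^\nu$ with $\nu\in\,]0,1]$, the proof of Theorem 5.2 holds with $r_k^{2\nu}$ in place of $r_k^2$. This Hölder assumption is the one made in [13] for a modified method. A weaker, square-Dini condition is treated in a different setting in [1].

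## 6 Conclusions

We have reproved the convergence theorems of [12] under their original hypotheses, using only elementary calculus, convexity, and linear algebra. For superlinear convergence, one identity for the update and one Taylor argument along subsequences suffice, and the preliminary linear convergence analysis disappears. With $m=1$, the same argument covers the classical BFGS method with Wolfe line searches. It is asymptotic, and does not give the explicit rates obtained for that case in [7, 14].
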